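\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\wrt}{\mathrm{write}}
\newcommand{\stp}{\mathrm{stop}}
\title{Tight Bounds on the VC Dimension of Autoregressive\\
Threshold and Logistic Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An autoregressive linear threshold function (LTF) extends a binary string
$T$ times by applying one halfspace to its last $d$ bits. Doron-Arad,
Mehalel, and Mossel showed that such functions shatter $\Omega(d^2)$
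prompts, and that majority predictions of logistic generators shatter
$2^{\Omega(d)}$. We prove that both hidden constants can be raised to
$1-o(1)$, which is optimal. For every $T\ge2^d$, the deterministic class
has VC dimension $(1-o(1))d^2$, asymptotically the logarithm of the number
of all LTFs. For the stochastic class we also find the dependence on the
horizon: from $T=\log d$ onward the VC dimension is
$\Theta(d\min\{T,d+\log T\})$, until it comes within a polynomial factor
of the size $2^d$ of the whole cube.
\end{abstract}

\section{Introduction}\label{sec:intro}

There are two classical ways to measure what a neuron can store, and they
disagree. Specifying a linear threshold function (LTF) on $\{0,1\}^d$ takes
$(1-o(1))d^2$ bits~\cite{zuev}, yet LTFs can fit arbitrary labels on at
most $d+1$ points~\cite{cover}. A single evaluation thus leaves nearly all
the information in the weights unavailable for fitting labels.

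A language model evaluates its next-token rule many times before it
answers. In the learning model of Joshi et al.~\cite{joshi}, one generator
is iterated $T$ times, and an end-to-end learner sees only the prompt and
the last token. Their basic example is the autoregressive LTF. From a prompt
$x=(z_{1-d},\dots,z_0)\in\{0,1\}^d$ and weights $w\in\mathbb Q^d$, it
generates
\begin{equation}\label{eq:model}
 z_t=\mathbf 1\Bigl\{\sum_{\ell=1}^d w_\ell z_{t-\ell}\ge1\Bigr\}
 \qquad(1\le t\le T).
\end{equation}
Let $\F_{d,T}$ be the class of the maps $x\mapsto z_T$. Its VC dimension,
the largest number of prompts on which it realizes all labelings, governs
the end-to-end sample complexity.

For $d\ge2$ there are at most $2^{d^2}$ LTFs~\cite{cover,baldi}, so
$\VC(\F_{d,T})\le d^2$. Doron-Arad, Mehalel, and Mossel~\cite{dmm} recently
proved $\VC(\F_{d,T})\ge d^2/3024^2$ for $T\ge d^2$; their construction
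gives about $d^2/378^2$ for large $d$. It keeps labels in the binary digits
of some weights and compares these with powers of two kept in other weights.
Even with no overhead, such a division of the $d$ weights yields only about
$d^2/4$ labels. This leaves open whether iteration releases a fraction of
the information in an LTF or essentially all of it.

\paragraph{Our results.}
We show that it releases essentially all of it. Throughout, $\log$ has base
$2$ and $[k]=\{1,\dots,k\}$.

\begin{theorem}\label{thm:det}
There is a constant $C$ such that, for all $d\ge2$ and $T\ge2^d$,
\[
 \Bigl(1-\frac{C}{\log d}\Bigr)d^2\le\VC(\F_{d,T})\le d^2 .
\]
\end{theorem}

In particular, $\VC(\F_{d,T})=(1-o(1))\log|\F_{d,T}|$ at these horizons.

\paragraph{The stochastic model.}
A logistic generator with parameters $w\in\mathbb R^d$ and $b\in\mathbb R$
sets $z_t=1$ with probability $\sigma(b+\sum_\ell w_\ell z_{t-\ell})$, where
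$\sigma(u)=1/(1+e^{-u})$. Let $\cQ_{d,T}$ consist of the resulting functions
$q(x)=\Pr(z_T=1\mid x)$, and let
$\cH_{d,T}=\{\ind{q>1/2}:q\in\cQ_{d,T}\}$. The pseudo-dimension
$\Pdim(\cQ_{d,T})$ is defined like $\VC(\cH_{d,T})$, except that each prompt
may have its own fixed threshold in place of $1/2$. The second theorem
of~\cite{dmm} gives $\VC(\cH_{d,T})\ge2^{cd}$ at one doubly exponential
horizon, with $c$ about $1/6144$. We obtain the optimal exponent, together
with the growth in $T$ that leads to it.

\begin{theorem}\label{thm:sto}
Let $\Delta=d\min\{T,\,d+\log T\}$. There are constants $c,C>0$ such that,
for all $d\ge2$ and $T\ge\log d$,
\[
 c\min\{\Delta,\,2^d/d^{C}\}\le\VC(\cH_{d,T})\le\Pdim(\cQ_{d,T})
 \le\min\{C\Delta,\,2^d\}.
\]
\end{theorem}

Both dimensions are therefore $\Theta(dT)$ for $\log d\le T\le d$. They stay
at $\Theta(d^2)$ for $d\le T\le2^d$, and then grow as $\Theta(d\log T)$
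until $2^{d-O(\log d)}$ prompts are shattered. So the doubly exponential
horizon in~\cite{dmm} cannot be avoided. The upper bounds in both theorems
are routine, and our contribution is the lower bounds. We do not determine
the polynomial factor at saturation, the stochastic dimension for
$T<\log d$, or the deterministic leading constant at polynomial horizons.

\paragraph{Further related work.}
General bounds for end-to-end and chain-of-thought learning appear
in~\cite{joshi,hanneke,li}. The quadratic lower bound was transferred to
logistic generators, for $T\ge d^2$, in~\cite{dmms}, which studies learning
$q$ in KL divergence. As in~\cite{dmm}, our stochastic shattering has very
small margins, so it gives no lower bound for that task. Magen, Joshi, and
Vardi~\cite{magen} simulate circuits with one neuron by placing gates on a
Sidon set, and~\cite{dmm} uses a similar placement, together with marker bits
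and shifted prompts. We use all three ideas. In those simulations, however,
only a small fraction of the window carries data, and the optimal constants
require nearly all of it to do so.

\subsection{Overview of the techniques}

\subsubsection*{Theorem~\ref{thm:det}: deterministic generators}
We do not write labels into digits. Instead, we treat an almost arbitrary
halfspace in $d-o(d)$ variables as an oracle, evaluate it on every point of
a large set, and output a hash of the answers. The prompt names the hash.
Since there are $2^{(1-o(1))d^2}$ halfspaces, suitable hashes take all
possible values on $(1-o(1))d^2$ prompts.

This requires $d-o(d)$ bits of rewritable memory. We keep them in a delay
line: one large weight copies an old bit, so the data circulate with no
spacing between them. A short control region must override the copying. It
does so by averaging many equally spaced past bits. Such averages detect
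constant marker bits but are nearly blind to balanced data. The oracle's
weights are much smaller than the others and only break ties, so they can
cover the whole line without disturbing it.

\subsubsection*{Theorem~\ref{thm:sto}: stochastic generators}
Following~\cite{dmm}, we count coin tosses modulo $4$, which produces an
oscillating probability. The delay line holds an address of $d-O(\log d)$
bits, and the address determines the frequency. To store $\Omega(\log T)$
labels per weight, we process addresses in order of increasing frequency and
set the phase of each by moving the weights in its direction. Later moves
disturb it little, since most addresses have very different frequencies and
are nearly orthogonal. This combines a Hebbian rule~\cite{hopfield} with
successive precoding modulo $2\pi$~\cite{tomlinson}. At short horizons we
guess all digits of a weight at once and check the guess with two comparisons.

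\paragraph{Organization.}
Section~\ref{sec:hash} constructs the hashes, Section~\ref{sec:line} builds
the delay line, and Section~\ref{sec:program} proves Theorem~\ref{thm:det}.
Section~\ref{sec:sto} proves Theorem~\ref{thm:sto}. Unless stated otherwise,
$d$ is sufficiently large. We write $\kappa=\lceil\log d\rceil$ and identify
the bits $0,1$ with the signs $-1,1$ when storing sign vectors.

\section{Shattering with Hashed Halfspaces}\label{sec:hash}

Let $B=2\kappa^4$, and let $D\in[d/2,d]$ be a multiple of $B$. Split $[D]$
into consecutive blocks of length $B$, and let $X\subseteq\{\pm1\}^D$ consist
of the vectors in which every block sums to zero. Let $\cL$ be the set of
functions on $X$ of the form $\ind{a\cdot x>0}$, where $a\cdot x\ne0$ on $X$.
By a small perturbation, we may take $a$ rational with $a\cdot x\ne0$ on the
whole cube. We first check that Zuev's counting argument survives the
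restriction to $X$.

\begin{lemma}\label{lem:count}
$\log|\cL|\ge(1-O(1/\log d))D^2$.
\end{lemma}
\begin{proof}
Delete the last $2\kappa^3$ coordinates of each block. This maps $X$ onto the
set $X'\subseteq\{\pm1\}^k$, $k=(1-1/\kappa)D$, of vectors whose shortened
blocks have sums of absolute value at most $2\kappa^3$. By Hoeffding's
inequality, $X'$ misses at most a fraction $2de^{-\kappa^2}=o(1/d)$ of the
cube. Considering only $a$ supported on the remaining coordinates, $|\cL|$ is
at least the number of regions of the arrangement $\{x^\perp:x\in X'\}$. An
arrangement has at least as many regions as intersection subspaces
\cite[Lemma~2.2]{baldi}. Hence $|\cL|$ is at least the number of subspaces
spanned by subsets of $X'$.

Put $p=\lfloor k-10k/\ln k\rfloor$. Odlyzko~\cite{odlyzko} proved that, with
probability $1-o(1)$, the span of $p$ independent uniform vectors
$v_i\in\{\pm1\}^k$ contains no sign vector other than the $\pm v_i$. Thus at
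least $2^{kp}/2$ tuples have this property and lie in $X'$. At most $(2p)^p$
of them span any one subspace, so $\log|\cL|\ge kp-1-p\log(2p)$.
\end{proof}

Let $Q=2^{D+2}$. For $f\in\cL$, define the integer
\begin{equation}\label{eq:Phi}
 \Phi(f)=\sum_{x\in X}f(x)\sum_{i=1}^D Q^{D-i}x_i .
\end{equation}
A \emph{seed} is a pair $(p,\rho)$, where $p$ is one of the first $d^5$
primes, so $p\le d^6$, and $\rho\in\{0,1\}^{6\kappa}$. Its \emph{hash}
$h_{p,\rho}(f)$ is the inner product modulo $2$ of $\rho$ with the binary
expansion of $\Phi(f)\bmod p$. A \emph{test} is a sum modulo $2$ of at most
$3\kappa$ hashes.

\begin{lemma}\label{lem:hash}
There are $N'\ge\log|\cL|-O(\log d)$ tests whose joint values map $\cL$ onto
$\{0,1\}^{N'}$.
\end{lemma}
\begin{proof}
First, $\Phi$ is injective, by Chow's argument~\cite{chow}. Let $f\ne f'$
with $f(x)=\ind{a\cdot x>0}$, and put $\chi=\sum_x(f(x)-f'(x))x$. Every
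nonzero summand has positive inner product with $a$, so $\chi\ne0$. Since
$|\chi_i|\le Q/4$, the integer $\Phi(f)-\Phi(f')=\sum_iQ^{D-i}\chi_i$ is
nonzero and has absolute value below $Q^D$. It has at most $2d^2$ prime
factors. A uniform seed therefore gives $f$ and $f'$ equal hashes with
probability at most $\frac12(1+2/d^3)$.

Next we use the collision argument of the leftover hash lemma~\cite{ill}. Let
$N=\lfloor\log|\cL|\rfloor\le d^2$, and let $H:\cL\to\mathbb F_2^N$ consist of
$N$ hashes with independent seeds. For independent uniform $f,f'\in\cL$,
\[
 \Pr(H(f)=H(f'))\le|\cL|^{-1}+2^{-N}(1+2/d^3)^N\le3\cdot2^{-N}.
\]
Fix seeds for which this bound holds. By Cauchy--Schwarz, the image
$Y=H(\cL)$ has density at least $1/3$.

Finally, we use a doubling argument from covering codes~\cite{cohen}. If a set
$Y'$ misses a fraction $\delta$ of $\mathbb F_2^N$, then $Y'\cup(Y'+u)$ misses
a fraction $\delta^2$ on average over $u$. Starting from $Y$, repeat this
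$J=\lceil\log N\rceil+1$ times with the best $u$. The missed fraction becomes
at most $(2/3)^{2N}<2^{-N}$. Thus $Y+U=\mathbb F_2^N$ for a subspace $U$ of
dimension at most $J$. A parity-check matrix $P$ of $U$ in systematic form has
$N'=N-\dim U$ independent rows, each of weight at most $J+1\le3\kappa$. The
coordinates of $PH$ are tests, and $P(Y)=P(Y+U)=\mathbb F_2^{N'}$.
\end{proof}

\section{Running a Delay Line with One Generator}\label{sec:line}

A \emph{two-level rule} is a pair $(S,A)$ of affine functions of the last $d$
bits. It generates $1$ if $S>0$ and $0$ if $S<0$. If $S=0$, it generates
$\ind{A>0}$ in \emph{deterministic mode} and a fresh
$\operatorname{Bernoulli}(\sigma(A))$ bit in \emph{stochastic mode}.
Both modes come from the single score $GS+A$ with $G$ large. In stochastic
mode, the transition probabilities of this logistic generator converge to
those of the rule as $G\to\infty$, and hence so do its final probabilities.
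In deterministic mode, suppose that $S$ and $A$ are rational, $A$ has no zero
on the cube, and $S$ has a negative constant term. For a large integer $G$,
the score $GS+A$ then has no zero and has a negative constant term, so
rescaling puts the rule in the form~\eqref{eq:model}.

A set of nonnegative integers is a \emph{$B_3$ set} if a sum of three
elements, with repetition allowed, determines its summands. The same then
holds for sums of two. The greedy construction gives a $B_3$ set of size $s$
in $[0,O(s^5)]$. We use the following property.
\begin{quote}
$(\star)$ If $j$ is outside the set and $j=p_1+p_2-p_3$ for elements
$p_1,p_2,p_3$, then $j$ determines $p_3$ and $\{p_1,p_2\}$.
\end{quote}
Indeed, a second representation gives $p_1+p_2+p_3'=p_1'+p_2'+p_3$, and
$p_3\notin\{p_1,p_2\}$ forces $p_3=p_3'$. All of this remains true modulo any
integer exceeding three times the largest element.

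A \emph{machine} of length $D$ is a Boolean circuit with a state, and its size
is the number of gates and state bits. An \emph{initial condition} is a state
$\xi_0$ together with bits $(y_r)_{r\le0}$. In round $r\ge1$ the \emph{line}
holds $(y_{r-D},\dots,y_{r-1})$. An affine function $A$ of the line, called
the \emph{oracle}, answers $o_r=\ind{A>0}$ or
$o_r\sim\operatorname{Bernoulli}(\sigma(A))$, according to the mode. By
convention, $o_1=0$. The circuit then maps $(\xi_{r-1},y_{r-D},o_r)$ to
$(\xi_r,y_r)$, and the \emph{output} of the round is the first bit of $\xi_r$.
The stream $(y_r)_{r\in\mathbb Z}$ is \emph{$(m,\varepsilon)$-balanced} if any
$m$ consecutive bits have average within $\varepsilon$ of $1/2$.

\begin{lemma}\label{lem:line}
For every $s$ there is an integer $W=O(s^5)$ with the following property. Fix
a machine of size at most $s$ and length $D$, and positive integers $m,T$ with
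$Wm\le D\le d-Wm$. There are an integer $R\ge T/d$ and a map from initial
conditions to prompts such that, for every oracle $A$, some two-level rule
satisfies the following. Whenever an initial condition always produces an
$(m,1/W)$-balanced stream, the $T$th bit generated from its prompt is
distributed as the output of round $R$. In deterministic mode, if $A$ is
rational with no zero on the cube, the rule has the form~\eqref{eq:model}.
\end{lemma}

\begin{proof}
\emph{Gates.}
Add a state bit that masks the oracle's answer in round $1$. Write a round as
a list of $O(s)$ gates, pad the list to a length depending only on $s$, and
rename this length $s$. Gate $1$ holds $y_{r-D}$, gate $2$ holds the oracle's
answer, and gate $s$ holds $y_r$. Each gate $v\ge3$ is a constant, or a copy,
NOT, AND, or OR of the latest values $g_u$ of other gates. Reading a later
gate means reading the previous round, which is how the state is kept. Gate
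$v$ thus equals $\ind{b_v+\sum_{u\ne v}c_{vu}g_u>0}$, where
$b_v\in\{-3,-1,1\}$, $c_{vu}\in\{0,\pm2\}$, and at most two $c_{vu}$ are
nonzero.

\emph{Layout.}
List $s+101$ \emph{sites} in three clusters:
\[
 \stp,\ 33\text{ markers};\qquad
 \text{gates }1,\dots,s,\ 33\text{ markers};\qquad
 33\text{ markers},\ \wrt .
\]
Give them increasing positions from a $B_3$ set of multiples of $4$ with least
element $0$ and largest element $L=O(s^5)$. Then add $8L$ in the second cluster
and $12L$ in the third. The resulting positions $\pi(v)$ still form a $B_3$
set, as reduction modulo $4L$ shows, and $\pi(\wrt)=13L$. Set
\[
 \eta=\frac1{96s},\qquad W=\max\{40L,\ 6(s+101)/\eta\},\qquad
 k=\lceil D/m\rceil,\qquad n=13L+k .
\]
Since $k\ge W$, we have $n>39L+2$. Time $t=rn+j$, with $0\le j<n$, lies in
round $r$ and on \emph{track} $j$. The string we intend to generate is
\begin{equation}\label{eq:layout}
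 z_{rn+j}=\begin{cases}
 \text{the value of gate $v$ in round $r$},&j=\pi(v),\ v\in[s],\\
 1,&j\text{ is the position of $\stp$ or of a marker},\\
 y_{r-im},&j=13L+i,\ 0\le i<k\quad(\text{\emph{data} tracks}),\\
 0,&\text{otherwise}\quad(\text{\emph{blank} tracks}).
 \end{cases}
\end{equation}
In rounds $r\le0$ the gates are zero, except that round $0$ stores $\xi_0$.

\emph{Weights.}
The first level of the rule is
\begin{equation}\label{eq:score}
 S_t=(2z_{t-mn-1}-1)+U_t+\eta V_t .
\end{equation}
Its first summand, the \emph{copy term}, reads the preceding track $m$ rounds
earlier. The \emph{wiring term} $V_t$ is the sum of the following terms:
\begin{itemize}
\item $c_{vu}z_{t-\ell}$ with $\ell=(\pi(v)-\pi(u))\bmod n$, for each
 $c_{vu}\ne0$;
\item $2z_{t-\ell}$ with $\ell=(h-1)n+\pi(1)+1$, where $h=D-(k-1)m\in[m]$;
\item $8s\,z_{t-\ell}$ with $\ell=\pi(\wrt)-\pi(s)$.
\end{itemize}
Put $b_1=-1$, $b_2=0$, and $b_{\wrt}=-4s$. Then $|\eta V_t|\le1/8$ and
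$|\eta b_v|\le1/24$. Give each site $v$ a profile
\[
 (\phi_v(0),\phi_v(1),\phi_v(2))=\begin{cases}
 (1+\eta b_v,\ -\frac32,\ \frac12-\eta b_v),&v\text{ a gate},\\
 (1+\eta b_v,\ -\frac12,\ -\frac12-\eta b_v),&v=\wrt,\\
 (\frac32,\ -\frac32,\ 0),&v\text{ a marker or }\stp .
 \end{cases}
\]
Each profile has sum zero and $\ell_1$ norm at most $3$. Let $M(v)$ be a set
of $32$ markers in the cluster of $v$, not containing $v$. The
\emph{averaging term} is
\[
 U_t=\sum_v\sum_{u\in M(v)}U^{vu}_t,\qquad
 U^{vu}_t=\frac1{32}\sum_{e=0}^2\phi_v(e)\,\mu_{t-e-\pi(v)+\pi(u)},\qquad
 \mu_t=\frac1m\sum_{i=1}^m z_{t-in}.
\]
All lags in $S_t$ lie between $1$ and $mn+L+2\le D+Wm\le d$. The coefficients
are rational and the constant term is $-1$. In the next three claims, $t$ is
on track $j$ in round $r$, and all earlier bits follow~\eqref{eq:layout}.

\medskip\noindent\textbf{Claim 1.}
If $j=\pi(v)+e$ for a site $v$ and $e\in\{0,1,2\}$, then
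$|U_t-\phi_v(e)|\le\eta/2$, and $U_t=\phi_v(e)$ if $v$ is a gate. On all other
tracks, $|U_t|\le1/8$.

\noindent\emph{Proof.}
Each term $U^{v'u}_t$ inspects three cyclically consecutive tracks. Call it a
\emph{hit} if one of them is a site. The data tracks begin at $\wrt$ and are
followed cyclically by $\stp$, so a term that is not a hit sees only blank
tracks or only data tracks. It is then zero in the first case. In the second
it has absolute value at most $3/(32W)$, because the profile sums to zero and
the stream is balanced. These terms contribute at most $3(s+101)/W\le\eta/2$
in total. If $j=\pi(v)+e$ for a gate $v$, all inspected tracks lie in
$[7L-2,10L+2]$, so they contribute exactly zero.

A hit means that $j\equiv\pi(v')+\pi(u')-\pi(u)+e'\pmod n$ for a site $u'$ and
some $e'\in\{0,1,2\}$. Suppose $j=\pi(v)+e$. Since $n>39L+2$, we get
$\pi(v)+\pi(u)+e=\pi(v')+\pi(u')+e'$. Reduction modulo $4$ gives $e=e'$, and
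$u\ne v'$ then gives $v'=v$ and $u'=u$. So the hits are the $32$ terms
$U^{vu}_t$. Each sees the marker $u$ and two blank tracks, and equals
$\phi_v(e)/32$. For any other $j$, all hits have the same $e'$ by the same
reasoning, and $(\star)$ allows at most two hits. Each has absolute value at
most $3/64$, and $3/32+\eta/2\le1/8$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2.}
At the position of gate $v$, the value $V_t$ is $2y_{r-D}$ if $v=1$, zero if
$v=2$, and $\sum_uc_{vu}g_u$ if $v\ge3$. At the position of $\wrt$, we have
$(2y_r-1)(b_{\wrt}+V_t)\ge1$.

\noindent\emph{Proof.}
At gate $v$, the term of $c_{v'u}$ reads track
$\pi(v)-\pi(v')+\pi(u)\in[7L,10L]$. This track is blank unless $v'=v$, and
then the term reads the latest value of $u$. For $v=1$, the second kind of
term reads the last data track in round $r-h$, which holds $y_{r-D}$. For
$v>1$, it reads the odd track $\pi(v)-\pi(1)-1\in[0,L]$, which is blank. The
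third kind reads a blank track in $[3L,5L]$. At $\wrt$, the third kind
contributes $8sy_r$, and the absolute values of all other coefficients sum to
less than $4s-1$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 3.}
If $j=\pi(2)$, then $S_t=0$. Otherwise $S_t\ne0$, and $\ind{S_t>0}$ is the bit
prescribed by~\eqref{eq:layout}.

\noindent\emph{Proof.}
If $j=\pi(v)$ for a gate or for $\wrt$, the preceding track is blank and the
copy term is $-1$. By Claim~1, $S_t=\eta(b_v+V_t)$ at a gate, and the same
holds up to an error of $\eta/2$ at $\wrt$. Claim~2 settles these cases. At a
marker or at $\stp$, we have $S_t\ge-1+\frac32-\frac\eta2-\frac18>0$. If
$j=\pi(v)+1$ with $v\ne\wrt$, the track is blank and
$S_t\le1-\frac32+\frac\eta2+\frac18<0$. On every remaining track,
$|U_t+\eta V_t|\le\frac12+\frac1{24}+\frac\eta2+\frac18<1$, so the copy term
decides. Such a track is either a blank track following a blank track, or a
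data track following a data track. In both cases~\eqref{eq:layout} prescribes
$z_t=z_{t-mn-1}$.\hfill$\blacksquare$

\medskip
\emph{Oracle and prompts.}
Each bit of the line in round $r$ is $y_{r-i'-im}$ for some $i'\in[m]$ and
$0\le i<k$. It appears on track $13L+i$ in round $r-i'$, at a fixed lag of at
most $mn$ from gate $2$ of round $r$. We take the second level of the rule to
be $A$ applied to these lags. By Claim~3 and induction on $t$, the rule
continues~\eqref{eq:layout} according to the machine from any time $t\ge n$.

Let $v$ be the gate holding the output. Choose $R$ so that
$t_0=Rn+\pi(v)-T$ lies in $[n-1,2n-2]$. Then $R\ge T/n\ge T/d$. The prompt is
$(z_{t_0-d+1},\dots,z_{t_0})$, with gate $2$ set to zero in round $1$, where
it is masked anyway. It involves only rounds $r\le1$, so it does not depend on
$A$. The $T$th generated bit is $z_{Rn+\pi(v)}$, as required.
\end{proof}

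\section{Programming the Machine}\label{sec:program}

It remains to evaluate the tests of Lemma~\ref{lem:hash} on a small machine.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The upper bound is the counting bound. For the lower bound we may assume that
$d$ is large, by increasing $C$.

Order the zero-sum words of length $B$ lexicographically. Enumerate $X$
cyclically like an odometer whose digits are blocks, with the first block
least significant. The machine works in \emph{passes} of $D+B$ rounds. Its
state contains $3\kappa$ seeds $(p,\rho)$, the residues $Q\bmod p$, and one
accumulator for each seed.

At the start of a pass the line holds some $x\in X$, and the machine records
the oracle's answer. During the first $D$ rounds it reads $x_1,\dots,x_D$ and
computes $\sum_iQ^{D-i}x_i\bmod p$ for each seed by Horner's rule. If the
recorded answer is $1$, it adds these residues to the accumulators modulo $p$.
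Meanwhile, it writes one fixed zero-sum block, followed by the successor of
$x$. Each block of $x$ has been read completely before the writing of its
replacement begins, so this needs only two block buffers and a carry bit.
After the pass the line holds the successor of $x$.

Initially the accumulators are zero, the line holds the last element of $X$,
and the earlier stream consists of zero-sum blocks. The first pass adds
nothing, since $o_1=0$, and ends with an overflow of the odometer. By the
second overflow, every $x\in X$ has been counted once. If the oracle is
$a\cdot x$ and defines $f\in\cL$, the accumulators now hold $\Phi(f)\bmod p$
by~\eqref{eq:Phi}. The machine writes the sum modulo $2$ of the hashes into its
output bit. It continues its passes but never changes this bit again. Padding
with seeds that have $\rho=0$, we obtain an initial condition for each test.

The state, including a round counter, has $O(B)$ bits, and its update takes
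time polynomial in $B$. So the machine has size at most $s=\kappa^{O(1)}$,
uniformly in $D\le d$. Take $W$ from Lemma~\ref{lem:line}, put $m=WB$, and let
$D$ be the largest multiple of $B$ not exceeding $d-Wm$. Then
$D=d-\kappa^{O(1)}\ge Wm$. The stream is a concatenation of zero-sum blocks, so
it is $(m,1/W)$-balanced. Since $|X|\le2^{D-D/B}$, the output is final after
\[
 (|X|+1)(D+B)\le2^d/d\le R
\]
rounds. Lemma~\ref{lem:line} therefore gives one prompt for each test, and one
member of $\F_{d,T}$ for each $f\in\cL$, which maps every such prompt to the
value of its test on $f$. The prompts of the tests in Lemma~\ref{lem:hash}
receive every labeling, so they are distinct and shattered. By
Lemma~\ref{lem:count}, there are $(1-O(1/\log d))d^2$ of them.
\end{proof}

\section{Stochastic Phase Encoding}\label{sec:sto}

We start from the experiment of~\cite{dmm}. Toss $K$ independent coins with
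success probability $\sigma(u)$, and let $Y=1$ if the number $Z$ of successes
is $0$ or $1$ modulo $4$, and $Y=0$ otherwise. Since
$2Y-1=\operatorname{Re}((1-\mathrm i)\mathrm i^Z)$,
\begin{equation}\label{eq:coin}
 2\Pr(Y=1)-1=\sqrt2\,\Bigl|\frac{1+\mathrm ie^u}{1+e^u}\Bigr|^K\psi_K(u),
 \qquad \psi_K(u)=\cos(K\arctan e^u-\pi/4).
\end{equation}
The next lemma fits many labels with $\psi_K$ composed with an affine function.
It allows errors, which we later remove with the Sauer--Shelah lemma.

\begin{lemma}\label{lem:phase}
Let $k$ be sufficiently large, let $K\ge2^{k/2}$, and let
$\mathcal G\subseteq\{\pm1\}^k$ have size at least $2^{k-1}$. There are
$N=\Omega(\min\{k\log K,2^k\})$ points $x_1,\dots,x_N\in\mathcal G$ such that,
for at least half of all $\lambda\in\{\pm1\}^N$, some affine $A$ satisfies
$\lambda_j\psi_K(A(x_j))>0$ for at least $3N/4$ indices $j$.
\end{lemma}
\begin{proof}
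\emph{Choosing the points.}
Put $\gamma=(\ln K)/40$, $\varepsilon=10^{-5}$, and
$\nu=\min\{\varepsilon k\gamma,2^k\}$. Let $g\in\mathbb R^k$ have independent
centered Gaussian coordinates of variance $\gamma^2/k$, and define
\[
 I(x,y)=(x\cdot y/k)^2\,e^{-2|g\cdot(x-y)|}.
\]
If $x,y$ have Hamming distance $h\ge1$, the density of $g\cdot(x-y)$ is at most
$\sqrt{k/h}/(5\gamma)$. As $\int e^{-2|u|}\,du=1$, this also bounds
$\mathbb E\,e^{-2|g\cdot(x-y)|}$. For uniform $y$, the mean of $(x\cdot y/k)^2$
is $1/k$, and $\Pr(h<k/4)\le e^{-k/8}$. Hence, for every $x$,
\[
 2^{-k}\sum_{y\ne x}\mathbb E\,I(x,y)
 \le\frac1{5\gamma}\Bigl(\frac2k+\sqrt k\,e^{-k/8}\Bigr)\le\frac1{k\gamma}.
\]
Select each point of $\mathcal G$ independently with probability $\nu2^{-k}$.
Keep a selected point $x$ if $|g\cdot x|\le4\gamma$ and the sum of $I(x,y)$
over the other selected points is at most $4\varepsilon$. By the inequalities
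of Chebyshev and Markov, a selected point is kept with probability at least
$1-\frac1{16}-\frac14>\frac12$. Thus some outcome keeps at least
$N=\lceil\nu/4\rceil$ points. Fix it, and order $N$ of these points so that
the frequencies
\[
 \omega_j=\sqrt K\,e^{g\cdot x_j}\in[K^{0.4},K^{0.6}]
\]
are nondecreasing. Note that $N=O(\log^2K)$.

\emph{Choosing the weights.}
Let $\varphi_1,\dots,\varphi_N$ be independent and uniform on $[-\pi,\pi]$, and
set
\[
 \delta=\sum_{i=1}^N\frac{\varphi_i}{k\omega_i}\,x_i,\qquad
 A(x)=-\tfrac12\ln K+(g+\delta)\cdot x .
\]
Then $|\delta\cdot x_j|\le\pi NK^{-0.4}$ and
$Ke^{A(x_j)}=\omega_je^{\delta\cdot x_j}$. Using
$|\arctan u-u|\le|u|^3/3$, we get
\[
 K\arctan e^{A(x_j)}=\omega_j(1+\delta\cdot x_j)+O(N^2K^{-0.2}).
\]
The error is below $1/20$ for large $k$. Up to this error, the argument of the
cosine in $\psi_K(A(x_j))$ is $\tau_j+E_j$, where
\[
 \tau_j=\omega_j-\frac\pi4+\sum_{i\le j}c_{ij}\varphi_i,\qquad
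 E_j=\sum_{i>j}c_{ij}\varphi_i,\qquad
 c_{ij}=\frac{\omega_j}{\omega_i}\cdot\frac{x_i\cdot x_j}{k}.
\]
Since $c_{jj}=1$, the $\tau_j$ are independent and uniform modulo $2\pi$. So
$\lambda_j=\operatorname{sign}\cos\tau_j$ defines a uniform labeling. For $i>j$
we have $c_{ij}^2=I(x_j,x_i)$, which gives
$\mathbb E\,E_j^2\le4\varepsilon\pi^2/3$. If
$\lambda_j\psi_K(A(x_j))\le0$, then either $\tau_j$ is within $1/10$ of a zero
of the cosine, or $|E_j|\ge1/20$. This has probability at most
\[
 \frac{0.4}{2\pi}+400\cdot\frac{4\varepsilon\pi^2}3<\frac18 .
\]
By Markov's inequality, with probability at least $1/2$ it happens for at most
$N/4$ indices. As $\lambda$ is uniform, the lemma follows.
\end{proof}

\subsection{Reusing the Delay Line}

\begin{lemma}\label{lem:long}
There is a constant $C$ such that, for sufficiently large $d$ and all
$T\ge2^d$, we have $\VC(\cH_{d,T})=\Omega(\min\{d\log T,\,2^d/d^C\})$.
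\end{lemma}
\begin{proof}
Consider the machine that writes $y_r=y_{r-D}$, counts the oracle's ones modulo
$4$, and outputs whether the count is $0$ or $1$. Its size is constant, so
$W=O(1)$ in Lemma~\ref{lem:line}. Put $m=8W^2\kappa$, $D=d-Wm$, and
$k=D-\kappa-3=d-O(\log d)$. Let $\mathsf u$ be the word $1^{\kappa+2}0$. For an
address $x\in\{\pm1\}^k$, start with count zero and with the periodic stream
for which the line holds $\mathsf ux$ in rounds $D,2D,\dots$.

Let $\mathcal G$ consist of the addresses whose stream is $(m,1/W)$-balanced
and contains $\mathsf u$ only once per period. Occurrences of $\mathsf u$
cannot overlap, so a second one lies inside $x$. For uniform $x$, this has
probability at most $d2^{-\kappa-3}\le1/8$. Among any $m$ consecutive bits, the
fixed bits move the expected number of ones from $m/2$ by at most
$(\kappa+3)/2\le m/(2W)$. By Hoeffding's inequality, balance therefore fails
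with probability at most $2De^{-m/(2W^2)}\le1/8$. Hence
$|\mathcal G|\ge2^{k-1}$.

Take $R$ from Lemma~\ref{lem:line}, and apply Lemma~\ref{lem:phase} with
$K=\lfloor R/D\rfloor\ge\lfloor T/d^2\rfloor\ge\sqrt T$. Given an affine $A$,
use the oracle that maps a line $\mathsf u'x'$, where
$|\mathsf u'|=|\mathsf u|$, to
\[
 A(x')-G'\operatorname{dist}(\mathsf u',\mathsf u).
\]
It is affine because Hamming distance to a fixed word is affine. Let
$x\in\mathcal G$. In the $K$ rounds divisible by $D$, the oracle tosses
independent coins with success probability $\sigma(A(x))$. As $G'\to\infty$,
its other answers up to round $R$ are all zero with probability tending to one.
By~\eqref{eq:coin} and Lemma~\ref{lem:line}, some member of $\cH_{d,T}$ thus
predicts the sign of $\psi_K(A(x_j))$ on the prompt of $x_j$, for every $j$ at
which this value is nonzero.

Half of all labelings are therefore within Hamming distance $N/4$ of a pattern
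of $\cH_{d,T}$ on these $N$ prompts. A ball of this radius has at most
$2^Ne^{-N/8}$ points, so there are at least $e^{N/8}/2$ patterns. If the VC
dimension were at most $N/100$, the Sauer--Shelah lemma would allow only
$(100e)^{N/100}<e^{N/16}$ patterns. Hence $\VC(\cH_{d,T})>N/100$.
\end{proof}

\subsection{Guessing Digits at Short Horizons}

Here we do store labels in binary digits, as in~\cite{dmm}. Guessing lets us
read any one of $m$ digits in $O(m)$ steps, whereas the extraction
in~\cite{dmm} takes $\Theta(m^2)$.

\begin{lemma}\label{lem:short}
For all $d,T\ge1$, we have $\VC(\cH_{d,T})=\Omega(d\min\{d,T\})$.
\end{lemma}
\begin{proof}
Let $n=4^{11}$. If $d<6n$, it suffices that one prompt is shattered. If
$d\ge6n$ and $T<3n$, set $w_\ell=0$ for $\ell<T$. The last score is then an
arbitrary affine function of $d-T+1\ge d/2$ prompt bits, which suffices.
Otherwise, put
\[
 k=\lfloor d/n\rfloor-1,\qquad m=\min\{k,\lfloor T/n\rfloor-2\}\ge1 .
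\]
We shatter $km$ prompts. Given labels $\lambda\in\{0,1\}^{k\times m}$, let
$\theta_i=\sum_{j=1}^m2^{j-1}\lambda_{i,j}$.

We use rounds of length $n$, with eleven tracks at the $B_3$ positions
$4^0,\dots,4^{10}$. Three are markers, and the others are called
$I,I',J,J',U,C,C',O$. The bit of track $v$ in round $r$, written $v_r$, occurs
at time $rn+\pi(v)$. We want the markers to have score $1$, and the other
tracks to have the following scores in round $r$:
\begin{gather*}
 I:\ 2I'_{r-k}-1,\qquad I':\ 2I_{r-k}-1,\qquad
 J:\ 2J'_{r-k}-1,\qquad J':\ 2J_{r-k}-1,\qquad U:\ J_{r-1},\\
 C,C':\ \sum_{i=1}^k\theta_iI_{r-i}-\sum_{j=1}^m2^{j-1}U_{r-j}\pm\frac12,
 \qquad O:\ C_{r-1}-C'_{r-1},
\end{gather*}
with the plus sign for $C$. Regard each constant as a multiple of a marker bit
from the previous round, on a different track. When $v$ reads $u\ne v$ from
$h\in[k]$ rounds earlier, put the coefficient at lag
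$hn+\pi(v)-\pi(u)\in[d]$. This lag determines $(v,u,h)$. Give weight zero to
every other lag congruent modulo $n$ to a difference of two positions, possibly
equal. Give all remaining lags weight $-\Gamma$, where $\Gamma$ exceeds the sum
of the absolute values of the other weights. This defines $S$.

Suppose that so far the markers are one and all bits off the eleven tracks are
zero. On a track, $S$ is then the desired score. At a time $t$ off the tracks,
$(\star)$ shows that $t-\pi(u)$ is congruent to a difference of positions for
at most two markers $u$. The third marker contributes $-\Gamma$, so $S<0$. The
supposition is therefore preserved. Break ties with a coin of success
probability $\alpha=\frac12-4^{-m}\ge\frac14$.

For $(i,s)\in[k]\times[m]$, consider the string in which the markers are one,
\[
 I_r=I'_r=\ind{r\equiv-i\bmod k},\qquad
 J_r=J'_r=\ind{r\equiv-s-1\bmod k},
\]
and all other bits are zero. The prompt consists of its $d$ bits ending at time
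$n+\pi(O)-T<-mn$, and does not depend on $\lambda$. Rounds $-m,\dots,0$ are
generated in full, the $T$th generated bit is $O_1$, and the four periodic
tracks continue unchanged. Thus $U_{-s}=1$, while the other $U_{-j}$, for
$j\in[m]$, are independent coins. Let $\zeta=\sum_j2^{j-1}U_{-j}$. The score of
$O_1$ is $C_0-C'_0=\ind{\zeta=\theta_i}$, so
\[
 \Pr(O_1=1)=\alpha+(1-\alpha)\Pr(\zeta=\theta_i).
\]
If $\lambda_{i,s}=0$, then $\zeta\ne\theta_i$ and this equals
$\frac12-4^{-m}$. If $\lambda_{i,s}=1$, then $\Pr(\zeta=\theta_i)\ge4^{1-m}$
and it is at least $\frac12+4^{-m}$. A logistic generator close enough to this
two-level rule realizes $\lambda$.
\end{proof}

\subsection{Counting Sign Patterns}

The matching upper bound uses the standard exponential change of variables for
sigmoid networks with discrete inputs~\cite{bw}.

\begin{proof}[Proof of Theorem~\ref{thm:sto}]
For bounded $d$ the lower bound holds with $c$ small, so let $d$ be large. If
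$T\le2^d$, then $\Delta\le2d\min\{d,T\}$ and Lemma~\ref{lem:short} applies. If
$T>2^d$, then $\Delta\le2d\log T$ and Lemma~\ref{lem:long} applies. The middle
inequality and the bound $2^d$ hold by definition.

For the remaining bound, let $d\ge2$. The odds $o_y=e^{b+w\cdot y}$ at a window
$y$ are a monomial of degree at most $d+1$ in $e^b,e^{w_1},\dots,e^{w_d}$.
From a prompt $x$, the set $\mathcal Y_t$ of possible windows at step $t\le T$
has size at most $2^{\min\{d,T\}}$. The probability of a trajectory is a
product of factors $o_y/(1+o_y)$ or $1/(1+o_y)$, with one $y\in\mathcal Y_t$
for each $t$. So, for any threshold $\tau$,
\[
 (q(x)-\tau)\prod_{t=1}^T\prod_{y\in\mathcal Y_t}(1+o_y)
\]
is a polynomial of degree at most $E=(d+1)T2^{\min\{d,T\}}$ with the sign of
$q(x)-\tau$. Warren's bound, in the form given in~\cite{gj}, says that $N\ge k$
real polynomials of degree at most $E$ in $k$ variables have at most
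$(8eEN/k)^k$ sign patterns. If $N\ge d+1$ prompts are pseudo-shattered, then
$2^N\le(8eEN/(d+1))^{d+1}$, so $N=O(d\log E)$. Finally,
$\log E=O(\min\{T,d+\log T\})$ when $T\ge\log d$.
\end{proof}

\end{document}
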